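# Optimal Single-Pass Dictionaries for Kernel Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods can be applied to long streams if the data is replaced by a small weighted dictionary that preserves the regularized spectrum of the kernel matrix. The SQUEAK algorithm of Calandriello, Lazaric and Valko builds an $\varepsilon$-accurate dictionary in one pass, without knowing the effective dimension $d_{\rm eff}$. It stores $O(d_{\rm eff}\log(n/\delta)/\varepsilon^2)$ points and must be told the stream length $n$. In this paper, we determine the optimal memory for this task. We introduce BASQUE, which knows neither $n$ nor $d_{\rm eff}$. With probability $1-\delta$, it is $\varepsilon$-accurate at every time $t$ of an unbounded stream while storing
$$O\Big((1+d_{\rm eff})\Big(\frac1{\varepsilon^2}+\frac{\log(t/\delta)}{\varepsilon}\Big)\Big)$$
points. We prove a matching lower bound for algorithms that access the data through kernel evaluations, for every $n^{-1/2}\le\varepsilon\le1/6$. We also show that on merge trees the product $\log(n/\delta)/\varepsilon^2$ is necessary, so the sequential problem is strictly easier than the distributed one.

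## 1 Introduction

The kernel matrix of $n$ points has $n^2$ entries, and large-scale kernel methods therefore work with a reweighted subset of the data. Sampling by ridge leverage scores (RLS) gives a subset whose size is governed by the effective dimension [1]. Calandriello, Lazaric and Valko [2] showed that this sampling can be done in one pass. Their algorithm, SQUEAK, lets its memory grow with the effective dimension, which is rarely known beforehand. It keeps $O(\log(n/\delta)/\varepsilon^2)$ points per effective dimension, whereas $O(1/\varepsilon^2)$ suffice offline [3, 4]. It also needs $n$ as an input, and removing this requirement is left open in [2].

We show that the optimal number of points per effective dimension is
$$\Theta\big(\varepsilon^{-2}+\varepsilon^{-1}\log n\big)$$
whenever $1/\mathrm{poly}(n)\le\delta\le1/4$. First, we attain this rate with BAlanced SeQUEntial sampling (BASQUE). The rate is smaller than that of SQUEAK by a factor of order $\min\{1/\varepsilon,\log n\}$. Second, BASQUE needs no bound on the stream length, which answers the question of [2] for streams. Third, we prove that both terms are necessary, and that no such improvement is possible for the distributed variant of SQUEAK. Sect. 6 compares these results with later work.

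## 2 Background

**Notation.** We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Symmetric matrices form a Euclidean space under $\langle Y,Z\rangle=\mathrm{Tr}(YZ)$, with norm $\|\cdot\|_F$, and $F\otimes F$ is the operator $Y\mapsto\langle F,Y\rangle F$ on this space. The symbol $\lesssim$ hides a universal constant. A random element $X$ of a Euclidean space has *variance proxy* $v$ if $\mathbb E e^{\langle y,X\rangle}\le e^{v|y|^2/2}$ for all $y$.

**Kernel.** The stream $x_1,x_2,\dots$ is arbitrary but fixed in advance. Given a kernel $\mathcal K$ and a regularization $\gamma>0$, we scale the features so that $\phi_i^{\mathsf T}\phi_k=\mathcal K(x_i,x_k)/\gamma$. Let $K_t$ be the kernel matrix of the first $t$ points, and let
$$A_t=\sum_{i\le t}\phi_i\phi_i^{\mathsf T},\qquad M_t=A_t+I.$$

**Dictionaries.** A dictionary assigns weights $w_i\ge0$ to the points. Its size is the number of nonzero weights and its covariance is $B=\sum_iw_i\phi_i\phi_i^{\mathsf T}$. The next definition is equivalent to [2, Def. 1] by [2, Lem. 6].

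**Definition 1.** A dictionary is $\varepsilon$-accurate at time $t$ if $\|M_t^{-1/2}(B-A_t)M_t^{-1/2}\|\le\varepsilon$.

**Ridge leverage scores.** The RLS of point $i$ at time $t$ is $\tau_{t,i}=\phi_i^{\mathsf T}M_t^{-1}\phi_i$, which is nonincreasing in $t$. The effective dimension $d_t=\sum_{i\le t}\tau_{t,i}=\mathrm{Tr}\,K_t(K_t+\gamma I)^{-1}$ is nondecreasing. We put $D_t=1+d_t$.

**Proposition 1** ([2, Thm. 1]). *Run SQUEAK on $n$ points with $\bar q=39\frac{1+\varepsilon}{1-\varepsilon}\varepsilon^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, all its dictionaries are $\varepsilon$-accurate and have size at most $3\bar qd_n$.*

The condition $\gamma>1$ in [2] is met by scaling $\mathcal K$ and $\gamma$ together.

## 3 Sequential Balanced Sampling

Independent sampling pays a factor $\log n$ because its error can have large variance along a few directions in the space of matrices. BASQUE keeps an additional, *balanced* dictionary whose error has small variance along every such direction, and uses it to correct the weights of the independent samples.

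We first describe a routine for at most $n=\lfloor e^\ell\rfloor$ points. Its parameters are $\ell\ge4$ and an integer $q\ge C_*\ell$. We put $\theta=1/q$ and $\nu=C_2\ell\theta^2$, where $C_2$ and $C_*$ are large universal constants. Points with $\phi_i=0$ are ignored.

> **Algorithm 1: PHASE$(\ell,q)$.** When $x_t$ arrives:
>
> 1. *Reference.* Pass $x_t$ to an independent run of SQUEAK with accuracy $1/2$. Let $\widetilde M_t$ be $I$ plus the covariance of its dictionary, and let $\tilde\tau_{t,i}=\phi_i^{\mathsf T}\widetilde M_t^{-1}\phi_i$.
> 2. *Samples.* Draw $U_t^1,U_t^2$ independently and uniformly from $[0,1]$. Let $p_{t,i}=\min\{p_{t-1,i},3q\tilde\tau_{t,i}\}$, with $p_{t-1,t}=1$. For $j=1,2$, keep $S_j=\{i\le t:U_i^j\le p_{t,i}\}$.
> 3. *Capacity.* Let $\tilde d_t=\sum_{i\in S_1}\tilde\tau_{t,i}/p_{t,i}$. Let $R_t$ be the least power of two that is at least $12\max_{s\le t}(1+\tilde d_s)$.
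> 4. *Balanced dictionary.* Add $t$ to $\mathcal J$ with weight $\omega_t=1$. If $|\mathcal J|\ge8qR_t$, run BALANCE.
> 5. Output the dictionary given by CALIBRATE.

Since $p_{t,i}$ is nonincreasing in $t$, it only has to be computed for stored points. The reference runs at constant accuracy, so it holds $O(\ell D_t)$ points.

> **Subroutine 1: BALANCE** (one *round*).
>
> 1. Call $i\in\mathcal J$ *active* if $\omega_i\tilde\tau_{t,i}\le\theta$. Set $c_i=1$ for active points and $c_i=0$ for all others. Set $\lambda=1$.
> 2. Maintain $Z=\sum_ic_i\omega_i\phi_i\phi_i^{\mathsf T}$ and $y_i=\sqrt{c_i\omega_i}\,(Z+\lambda I)^{-1/2}\phi_i$. Repeat until neither rule applies:
>    - if some $|y_i|^2>\theta$, halve that $c_i$;
>    - otherwise, if $\sum_i|y_i|^2<R_t$ and $\lambda>1/n$, halve $\lambda$.
> 3. Draw signs $\xi_i$ for the active points by the Gram–Schmidt walk (Prop. 2) on the vectors $(e_i,\ q\,y_iy_i^{\mathsf T})/\sqrt2$.
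> 4. Replace $\omega_i$ by $\omega_i(1+c_i\xi_i)$ and remove the points of weight zero.

Halving by balanced signs is the idea behind kernel thinning [5, 6], and appending the coordinates $e_i$ is taken from [7]. Reweighting to cap leverage scores comes from [8]. The adaptive ridge $\lambda$ is what keeps the total variance over all rounds logarithmic.

> **Subroutine 2: CALIBRATE.** Write $p_i=p_{t,i}$, $f_i=\widetilde M_t^{-1/2}\phi_i/\sqrt{p_i}$ and $F_i=f_if_i^{\mathsf T}$. Let
> $$B^{\mathcal J}=\sum_{i\in\mathcal J}\omega_i\phi_i\phi_i^{\mathsf T},\qquad B^j=\sum_{i\in S_j}\frac{\phi_i\phi_i^{\mathsf T}}{p_i},\qquad\Sigma_j=\sum_{i\in S_j,\ p_i<1}F_i\otimes F_i.$$
> For $j=1,2$, let $\Delta_j=\widetilde M_t^{-1/2}(B^{\mathcal J}-B^{3-j})\widetilde M_t^{-1/2}$. For $i\in S_j$, let $\eta_i^j=\langle F_i,(\Sigma_j+\nu)^{-1}\Delta_j\rangle$ if $p_i<1$, and $\eta_i^j=0$ otherwise. Output
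> $$w_i=\sum_{j:\,i\in S_j}\frac{1+\eta_i^j}{2p_i}.$$

This is a ridge, sample-split version of calibration in survey sampling [9]. Only kernel evaluations are needed. Indeed, the coefficients with $p_i<1$ are $(G+\nu I)^{-1}h$, where $G_{ik}=(f_i^{\mathsf T}f_k)^2$ and $h_i=f_i^{\mathsf T}\Delta_jf_i$. All inner products in both subroutines follow from Woodbury's identity.

In the next two lemmas, matrices act on any fixed space of dimension at most $n$ that contains the features. The *sampling event*, defined in App. B, says that steps 1–3 of PHASE behave as intended.

**Lemma 1.** *Fix an outcome of steps 1–3 in the sampling event. There is an event of conditional probability at least $1-e^{-2\ell}$ on which, for all $t\le n$:*

1. *$|\mathcal J|\le8qR_t$, and each round removes at least $|\mathcal J|/16$ points.*
2. *$M_t^{-1/2}(B^{\mathcal J}-A_t)M_t^{-1/2}$ coincides with a random matrix $E_t^\sharp$ that has variance proxy $C_1\ell\theta^2$.*

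*Here $C_1$ is universal.*

Lemma 1 controls each linear functional of the error. Calibration turns this into a spectral bound, which improves on subspaces of small dimension.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-e^{-\ell}$ on which, at every $t\le n$, PHASE stores $O(qD_t)$ points and outputs nonnegative weights. Let $B_t$ be the output covariance and $\widehat E_t=M_t^{-1/2}(B_t-A_t)M_t^{-1/2}$. For every $t\le n$, every $1\le p\le2\ell$, and every fixed orthogonal projection $\Pi$ of rank at most $e^p$,*
$$\mathbb P\Big(\mathcal G\cap\Big\{\|\widehat E_t\Pi\|>C_3\Big(\frac1{\sqrt q}+\frac{\sqrt{\ell p}}q\Big)\Big\}\Big)\le e^{-p},$$
*where $C_3$ is universal.*

To handle unbounded streams we repeatedly square the horizon, as is done for quantile sketches in [10].

> **Algorithm 2: BASQUE$(\varepsilon,\delta)$.** For a large universal constant $C_4$, let
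> $$\ell_b=2^b\big(\varepsilon^{-1}+\log(16/\delta)\big),\qquad q_b=\lceil C_4\ell_b/\varepsilon\rceil,\qquad n_b=\lfloor e^{\ell_b}\rfloor,\qquad n_{-1}=0.$$
> For $b=0,1,\dots$, run a fresh PHASE$(\ell_b,q_b)$ on the points $n_{b-1}<t\le n_b$. When it ends, keep its last output and erase the rest of its state. At each time, output the union of the kept dictionaries and the current one.

**Theorem 1.** *Let $0<\varepsilon\le1/2$, $0<\delta<1$ and $\gamma>0$. For every kernel and every finite or infinite stream, the following holds with probability at least $1-\delta$, simultaneously for all $t$. The output of BASQUE is $\varepsilon$-accurate, and the total number of points in memory is at most*
$$m_t=O\Big((1+d_t)\Big(\frac1{\varepsilon^2}+\frac{\log(t/\delta)}\varepsilon\Big)\Big).$$
*The algorithm stores $O(m_t^2)$ further real numbers. It spends $O\big(t\,(m_t^3+m_t^2\log(2+\|K_t\|/\gamma))\big)$ arithmetic operations and kernel evaluations on the first $t$ points.*

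**Proof sketch.** A matrix potential bounds the total variance of all rounds, which gives Lem. 1 (App. C). The calibrated error is a sum of filtered errors of the samples and of the balanced dictionary. Each is dominated by a Gaussian matrix to which the inequality of App. D applies, which gives Lem. 2 (App. E). Every phase may have error of order $\varepsilon$. However, this error is geometrically smaller on the span of earlier phases, so the sum over phases is still of order $\varepsilon$ (App. F).

## 4 Lower Bounds for Sequential and Distributed Sampling

We consider randomized algorithms that learn about the data only by evaluating the kernel between points they currently hold. A discarded point is lost, and the output is supported on held points. Running time and all other memory are unrestricted, and $n$ may be known. SQUEAK and BASQUE are both of this type. Below, $c>0$ is universal and $n$ exceeds a universal constant.

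**Theorem 2.** *Let $n^{-1/2}\le\varepsilon\le1/6$. Suppose that on every stream of $n$ points, with probability at least $3/4$, a single-pass algorithm never holds more than $\bar q(1+d_n)$ points and ends with an $\varepsilon$-accurate dictionary. Then*
$$\bar q\ge c\Big(\frac1{\varepsilon^2}+\frac{\log n}\varepsilon\Big).$$

The first term is the familiar offline barrier (compare [3]). The second is the cost of not knowing $d_n$. Each time the effective dimension doubles, a direction can lose mass of order $1/\bar q$ unnoticed, and the dimension can double $\Omega(\log n)$ times.

The distributed algorithm DISQUEAK [2, Thm. 2] works on a merge tree. Each node receives points from its children and forwards at most $O(\varepsilon^{-2}\log(n/\delta))$ times the effective dimension $d_{\rm node}$ of the data below it. This is optimal, even if nodes may also send arbitrary messages to their parents.

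**Theorem 3.** *Let $\varepsilon\le1/18$ and $\delta\le1/4$, and consider the complete binary tree with one point at each of its $n$ leaves. Suppose that on every dataset, with probability at least $1-\delta$, each node forwards at most $\bar q(1+d_{\rm node})$ points and the root outputs an $\varepsilon$-accurate dictionary. Then*
$$\bar q\ge c\min\{n^{1/4},\ \varepsilon^{-2}\log(n/\delta)\}.$$

Both theorems are proved in App. G.

## 5 Applications

BASQUE outputs an ordinary weighted dictionary, so the Nyström and kernel ridge regression guarantees of [2, Sect. 5] apply to it unchanged. The gain is largest when high relative accuracy is needed. One example is the Gaussian process posterior variance with noise level $\gamma$, which equals $\gamma\,\phi(x)^{\mathsf T}M_t^{-1}\phi(x)$.

**Corollary 1.** *Let $B_t$ be the covariance output by BASQUE. With probability at least $1-\delta$, for all $t$ and all test points $x$, the estimate $\gamma\,\phi(x)^{\mathsf T}(B_t+I)^{-1}\phi(x)$ lies between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$ times the posterior variance.*

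This follows by inverting $(1-\varepsilon)M_t\preceq B_t+I\preceq(1+\varepsilon)M_t$.

## 6 Discussion

| Method | Points kept | One pass | Given in advance |
|---|---|---|---|
| Barrier method [3, 4] | $d/\varepsilon^2$ (output only) | No | all data |
| SQUEAK [2] | $d\log n/\varepsilon^2$ | Yes | $n$ |
| Row and edge resampling [11, 12] | $r\log r/\varepsilon^2$ | Yes | $r$ |
| Graph streams [13] | $r\,\mathrm{poly}(\log\log r)/\varepsilon^2$ | Yes | $r$, with $n\le\mathrm{poly}(r)$ |
| **BASQUE** | $d/\varepsilon^2+d\log n/\varepsilon$ | Yes | nothing |
| **Lower bound** | $d/\varepsilon^2+d\log n/\varepsilon$ | Yes | $n$ |

*Table 1: Sizes up to constants, for constant $\delta$. Here $d=1+d_n$, and $r$ is the ambient dimension of explicitly given vectors.*

Recursive RLS sampling [14] and BLESS [15] are faster than BASQUE, but they revisit the data and retain the multiplicative logarithm of independent sampling. Cohen-Addad, Woodruff, Xie and Zhou [13] come within iterated logarithms of the offline size for graphs. This is consistent with Thm. 2, because their budget is set by a known ambient dimension. Goranci et al. [16] allow adaptive streams, which we do not, and keep $O(r\log^2r/\varepsilon^2)$ rows for polynomially bounded inputs. For constant $\varepsilon$ our size has the same order as that of SQUEAK, and Thm. 2 shows that this cannot be avoided. We have not tried to make the constants practical.

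**Future developments.** The hard instances for the logarithmic term have $\log d_n$ of order $\log n$. It is open whether $\log t$ in Thm. 1 can be reduced when $d_t$ is much smaller. The optimal sequential rate for superpolynomially small $\delta$ is also open.

## References

[1] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.

[2] D. Calandriello, A. Lazaric, M. Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS 2017; arXiv:1803.10172.

[3] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. STOC 2009.

[4] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.

[5] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[6] A. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. arXiv:2502.12063.

[7] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA 2024.

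[8] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[9] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA 1992.

[10] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, P. Veselý. Relative error streaming quantiles. arXiv:2004.01668.

[11] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.

[12] V. Braverman, D. Feldman, H. Lang, D. Rus, A. Statman. Sparse coresets for SVD on infinite streams. arXiv:2002.06296.

[13] V. Cohen-Addad, D. Woodruff, S. Xie, S. Zhou. Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. arXiv:2510.18180.

[14] C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS 2017.

[15] A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS 2018.

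[16] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098.

[17] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. arXiv:1708.01079.

[18] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[19] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 2015.

[20] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 2016.

[21] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math. 2023.

[22] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[23] N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC 2023.

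[24] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. Invent. Math. 2018.

## A Preliminaries

**Proposition 2** ([17, Thm. 1.3]). *Given $m$ vectors $b_i$ of norm at most one, the Gram–Schmidt walk returns random signs $\xi_i$ such that $\sum_i\xi_ib_i$ has variance proxy $40$.*

After factoring the Gram matrix of the $b_i$, the walk takes $O(m^4)$ operations.

**Proposition 3** ([18, Thm. 1.1]). *There is a universal $c_0$ with the following property. If $X$ has variance proxy $v$ and $g$ is a standard Gaussian in the same space, then $\mathbb Ef(X)\le\mathbb Ef(c_0\sqrt v\,g)$ for every convex $f$.*

**Proposition 4** ([19]). *All matrices here are symmetric and $N\times N$.*

1. *For fixed $H,O_i$ and independent standard Gaussians $g_i$, $\ \mathbb E\,\mathrm{Tr}\,e^{H+\sum g_iO_i}\le\mathrm{Tr}\,e^{H+\sum O_i^2/2}$.*
2. *(Bernstein) If $S$ is a sum of independent centered matrices of norm at most $L$, then $\mathbb P(\|S\|\ge x)\le2N\exp\big(-x^2/(2\|\mathbb ES^2\|+2Lx/3)\big)$.*
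3. *If $S$ is a sum of independent positive semidefinite matrices of norm at most $L$, then $\mathbb Ee^{\|S\|/L}\le Ne^{(e-1)\|\mathbb ES\|/L}$.*

The constant $C_1$ will not depend on the other constants. We choose $C_2\ge4C_1$ and $C_*$ large. These determine $C_3$, and we choose $C_4\ge C_*$ last.

## B The Sampling Event

**The reference.** We start SQUEAK with an artificial unit feature orthogonal to all the data, so that the effective dimension it sees is $d_t+1/2$. We give it horizon $n+1$ and failure probability $e^{-3\ell}$, so $\bar q=O(\ell)$. Prop. 1 applies to every prefix with this same $\bar q$. By a union bound, with probability at least $1-e^{-2\ell}$, at all times the reference has $O(\ell D_t)$ points and
$$\tfrac12M_t\preceq\widetilde M_t\preceq\tfrac32M_t,\qquad\tfrac23\tau_{t,i}\le\tilde\tau_{t,i}\le2\tau_{t,i}.\tag{1}$$
Fix such a run. The $p_{t,i}$ are now deterministic, and at each time $S_1,S_2$ are independent samples with independent inclusions.

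**The samples.** For $i\le s\le t$, (1) gives $\tilde\tau_{s,i}\ge\frac23\tau_{t,i}\ge\frac13\tilde\tau_{t,i}$. Hence
$$\min\{1,q\tilde\tau_{t,i}\}\le p_{t,i}\le3q\tilde\tau_{t,i}.$$
In particular $\|F_i\|_F=|f_i|^2\le\theta$ whenever $p_i<1$. Let $\overline\Sigma=\mathbb E\Sigma_j$. We claim that with probability at least $1-e^{-2\ell}$, for all $t\le n$ and $j=1,2$,
$$|S_j|\le12qD_t,\qquad4D_t\le R_t\le72D_t,\tag{2}$$
$$\sum_{i\in S_j,\ p_i<1}F_i\preceq3I,\qquad\overline\Sigma+\nu\preceq2(\Sigma_j+\nu).\tag{3}$$
Each statement follows from Bernstein's inequality in dimension at most $n^2$.

- The mean of $|S_j|$ is at most $6qd_t$.
- The mean $\mu$ of $\tilde d_t$ lies in $[2d_t/3,2d_t]$, and its random terms are at most $\theta$. So $|\tilde d_t-\mu|\le(1+\mu)/2$, which gives $D_t/3\le1+\tilde d_t\le3D_t$.
- The first sum in (3) has mean at most $2I$ and terms of norm at most $\theta$.
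- The operator $(\overline\Sigma+\nu)^{-1/2}\Sigma_j(\overline\Sigma+\nu)^{-1/2}$ has mean at most the identity and terms of norm at most $\theta^2/\nu=1/(C_2\ell)$. So it is within $1/2$ of its mean.

Each fails with probability at most $2n^2e^{-\Omega(\min\{C_*,C_2\}\ell)}$, and a union bound proves the claim. The *sampling event* is the event that the reference succeeds and that (2) and (3) hold at all times.

## C The Balanced Dictionary (Proof of Lemma 1)

The loop in BALANCE terminates. Indeed $\lambda\ge1/(2n)$ throughout, and an active point has $\omega_i|\phi_i|^2\le\theta\|\widetilde M_t\|$. Therefore
$$c_i\text{ is halved only while }c_i>1/(2n\|\widetilde M_t\|).\tag{4}$$
At termination all $|y_i|^2\le\theta$, so Prop. 2 applies. Conditionally on the past, both $\xi$ and $q\sum_i\xi_iy_iy_i^{\mathsf T}$ have variance proxy $80$.

**Step 1 (a matrix potential).** Fix $T\le n$ and consider the run up to the end of step $T$. For $i\le T$, let $\omega_i=1$ before point $i$ arrives and $\omega_i=0$ after it is removed. Put
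$$\tau_i=\tau_{T,i},\qquad u_i=M_T^{-1/2}\phi_i/\sqrt{\tau_i},\qquad s_i=\omega_i\tau_i,\qquad z_i=s_i/(3\theta).$$
Let $P_i=u_iu_i^{\mathsf T}\oplus1$, a projection in one extra dimension. A subscript $k$ denotes values in round $k$, just before the weights are updated.

By (1), an active point has $z_i\le1/2$. So points with $\tau_i>3\theta$ never move. All other points, which we call *light*, always have $z_i\in[0,1]$.

Let $a=1/\ell$ and $\psi(z)=3z-z^{1+a}-z^2$. On $[0,1]$ we have $z\le\psi(z)\le3z$ and $|\psi'|\le3$. The even binomial coefficients of exponent $1+a$ are nonnegative, so $\frac12[(1+c)^{1+a}+(1-c)^{1+a}]\ge1+ac^2/2$ for $c\in[0,1]$. Thus, for $z\le1/2$ and $\xi=\pm1$,
$$\psi(z(1+c\xi))-\psi(z)\le\xi o-c^2z^2-\tfrac a2c^2z^{1+a},$$
where $o=\frac12[\psi(z(1+c))-\psi(z(1-c))]$ satisfies $|o|\le3cz$. Define
$$W=\sum_{i\text{ light}}\Big[\psi(z_i)-\psi\big(\tfrac{\tau_i}{3\theta}\big)+\sum_k\big(\tfrac12c_{k,i}^2z_{k,i}^2+\tfrac a2c_{k,i}^2z_{k,i}^{1+a}\big)\Big]P_i,$$
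where $k$ ranges over completed rounds. Initially $W=0$. In one round its increment is $\preceq\sum_i(\xi_io_i-\frac12c_i^2z_i^2)P_i$.

Let $\beta=1/(720c_0^2)$. The trace exponential is monotone and convex. By Props. 3 and 4(1), the conditional mean of $\mathrm{Tr}\,e^{\beta W}$ after the round is at most
$$\mathrm{Tr}\exp\Big(\beta W+\sum_i\big(40c_0^2\beta^2o_i^2-\tfrac\beta2c_i^2z_i^2\big)P_i\Big)\le\mathrm{Tr}\,e^{\beta W}.$$
By the maximal inequality for nonnegative supermartingales, $3\theta W\preceq I$ holds throughout, except with probability $(n+1)e^{-\beta q/3}$. Using $z\le\psi(z)\le3z$ and adding the points that never move, we get
$$\sum_{i\le T}\Big[s_i+\sum_k\Big(\frac q6c_{k,i}^2s_{k,i}^2+\frac1{2\ell}c_{k,i}^2s_{k,i}z_{k,i}^{1/\ell}\Big)\Big]P_i\preceq3\sum_{i\le T}\tau_iP_i+I\preceq4I\oplus3D_T.\tag{5}$$

Next, in any round let $\mathcal F=\{i:c_i=1\}$. Conditionally on the past, $\sum_{i\in\mathcal F}\xi_i\ge|\mathcal F|/2$ has probability at most $e^{-|\mathcal F|/640}$.

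The event of the lemma is the following: (5) holds throughout for every $T\le n$, and every round with $|\mathcal F|\ge q$ removes at least $|\mathcal F|/4$ points. For large $C_*$ its probability is at least $1-e^{-2\ell}$. Steps 2 and 3 take place on this event.

**Step 2 (size).** For $Z\succeq0$ let $d_\lambda(Z)=\mathrm{Tr}\,Z(Z+\lambda I)^{-1}$. In BALANCE this equals $\sum_i|y_i|^2$. Let $\Pi$ project on the eigenvectors of $A_T$ with eigenvalue at least one. Then $\mathrm{rank}\,\Pi\le2d_T$ and $I-\Pi\preceq2M_T^{-1}$. Splitting the trace along $\Pi$ gives
$$d_\lambda(Z)\le2d_T+\frac2\lambda\mathrm{Tr}(M_T^{-1}Z).\tag{6}$$

Consider a round at time $t$, and write $R=R_t\ge4D_t$. By (5) with $T=t$, we have $\sum_i\omega_i\tau_{t,i}\le3D_t$. So at most $6qD_t\le1.5qR$ points are inactive. By (6), the loop starts with $d_1(Z)\le8D_t\le2R$.

Halving a $c_i$ decreases $d_\lambda(Z)$. Halving $\lambda$ at most doubles it, and happens only when it is below $R$. Hence $d_\lambda(Z)\le2R$ at the end.

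Just after $c_i$ is halved we have $|y_i|^2>\theta/2$, and halving $\lambda$ or another coefficient can only increase $|y_i|$. So at most $4qR$ coefficients are ever halved.

By induction on time, the round starts with $|\mathcal J|=8qR$. Then $|\mathcal F|\ge2qR$, and at least $|\mathcal J|/16$ points are removed. Since $R_t$ is nondecreasing, the induction continues. This proves part 1.

**Step 3 (total variance).** Fix $T$ and let $\widehat Z_k=M_T^{-1/2}Z_kM_T^{-1/2}$. We show that, for a universal $C'$,
$$\sum_k\big(\widehat Z_k^2+\lambda_k^2I\big)\preceq C'\ell\,I,\tag{7}$$
where the sum is over the rounds up to time $T$.

Write $\widehat Z_k=V\,\mathrm{Diag}(c_k)V^{\mathsf T}$, where $V$ has columns $\sqrt{s_{k,i}}\,u_i$. By (5), $V^{\mathsf T}V\preceq4I$, so
$$\widehat Z_k^2\preceq4\sum_ic_{k,i}^2s_{k,i}u_iu_i^{\mathsf T}.$$
Pairs $(k,i)$ with $z_{k,i}\ge n^{-2}$ have $z_{k,i}^{1/\ell}\ge e^{-2}$. By (5), they contribute at most $8e^2\ell I$ to $\sum_{k,i}c_{k,i}^2s_{k,i}u_iu_i^{\mathsf T}$. There are at most $n^2$ other pairs, and together they contribute at most $3\theta I$. This bounds the first part of (7).

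Rounds with $\lambda_k\le1/n$ contribute at most $1/n$ to $\sum_k\lambda_k^2$. Every other round ends with $d_{\lambda_k}(Z_k)\ge R$, where $R$ is the capacity at that round. Fix a value of $R$, and let $T'\le T$ be the last time with $R_{T'}=R$. Let $s'_{k,i}=\omega_{k,i}\tau_{T',i}$. Since $2d_{T'}\le R/2$, inequality (6) at time $T'$ gives $\lambda_k\le\frac4R\sum_ic_{k,i}s'_{k,i}$. This sum has at most $8qR$ nonzero terms. By Cauchy–Schwarz and the scalar block of (5) at time $T'$, these rounds satisfy
$$\sum_k\lambda_k^2\le\frac{128q}R\sum_{k,i}c_{k,i}^2(s'_{k,i})^2\le\frac{128\cdot18\,D_{T'}}R\le576.$$
By (2), $R$ takes $O(\ell)$ values. This proves (7).

**Step 4 (stopping).** Round $k$ adds
$$X_k=M_T^{-1/2}(Z_k+\lambda_kI)^{1/2}\Big(\sum_i\xi_iy_iy_i^{\mathsf T}\Big)(Z_k+\lambda_kI)^{1/2}M_T^{-1/2}$$
to the normalized error, and arrivals add nothing. Let $N_k=M_T^{-1/2}(Z_k+\lambda_kI)M_T^{-1/2}\preceq\widehat Z_k+\lambda_kI$. For symmetric $Y$, the conditional variance proxy of $\langle Y,X_k\rangle$ is
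$$80\theta^2\,\mathrm{Tr}(N_kYN_kY)\le80\theta^2\,\mathrm{Tr}\big((\widehat Z_k+\lambda_kI)^2Y^2\big)\le160\theta^2\,\mathrm{Tr}\big((\widehat Z_k^2+\lambda_k^2I)Y^2\big).$$
The matrices in (7) are determined before the signs of their round are drawn. Let $E_T^\sharp$ be the sum of the $X_k$, stopped before the first round that would violate (7). The exponential supermartingale then gives $\mathbb Ee^{\langle Y,E_T^\sharp\rangle}\le\exp(80C'\ell\theta^2\|Y\|_F^2)$. On the event of the lemma no stopping occurs. This proves part 2 with $C_1=160C'$. ∎

## D A Gaussian Norm Bound

The next lemma has the form of the bound of [20] for independent entries, and is closely related to the intrinsic freeness inequalities of [21, 22]. We prove the version we need directly.

**Lemma 3.** *Let $X$ be a centered symmetric Gaussian $N\times N$ matrix. Suppose that there are finitely many vectors $f_i$ with $\sum_i|f_i|^2f_if_i^{\mathsf T}\preceq\sigma^2I$ such that, for all $x,y$,*
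$$\mathbb E(x^{\mathsf T}Xy)^2\le\min\Big\{\sum_i(f_i^{\mathsf T}x)^2(f_i^{\mathsf T}y)^2,\ \ \sigma_*^2|x|^2|y|^2\Big\}.$$
*Then, for $p\ge1$ and every orthogonal projection $\Pi$ of rank at most $e^p$,*
$$(\mathbb E\|X\Pi\|^p)^{1/p}\lesssim\sigma+\sigma_*\sqrt p.$$

*Proof.* Notation in this proof is local. Assume $X$ is not identically zero, and write $X=\sum_jg_jH_j$ with independent standard Gaussians $g_j$. Let $u_i=f_i/|f_i|$ and $\pi_i=|f_i|^4/\sigma^2$. By adding further unit vectors and weights, we may assume $\sum_i\pi_iu_iu_i^{\mathsf T}=I$. Let $u$ equal $u_i$ with probability $\pi_i/N$, independently of $X$, and let $\|\cdot\|_s$ be the $L^s$ norm over $(u,X)$.

Put $|X|=(X^2)^{1/2}$ and $L_r(u)=(u^{\mathsf T}|X|^{2r}u)^{1/2}$. Expanding $|X|^b$ in its eigenbasis, the hypothesis gives, for every $x$,
$$\sum_jx^{\mathsf T}H_j|X|^bH_jx\le\sigma^2\sum_i\pi_i(u_i^{\mathsf T}x)^2L_{b/2}(u_i)^2.\tag{8}$$

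**Step 1 (a moment profile).** In Steps 1–3, $p\ge4$ is a power of two. Let $\alpha_r=\|L_r\|_{p/r}$ for $0<r\le p/2$, and $\alpha_0=1$. Define
$$m=\max_{r\in\{1,2,4,\dots,p/2\}}(r^{3/4}\alpha_r)^{1/r}.$$
Two applications of Hölder's inequality show that $\alpha_r$ is log-convex in $r$. Interpolating between the dyadic values gives
$$\alpha_r\le3m^r(1+r)^{-3/4}\qquad(0\le r\le p/2).\tag{9}$$
Also $N^{-1}\mathbb E\,\mathrm{Tr}X^p=\alpha_{p/2}^2\le m^p$. We will show that $m^2\lesssim\sigma^2+p\sigma_*^2$.

**Step 2 (an averaging inequality).** For integers $a,b\ge0$ with $0<2a+b<p$, let $s=p/(2a+b)$ and
$$T_{a,b}(u)=\sum_i\pi_i(u_i^{\mathsf T}X^au)^2L_{b/2}(u_i)^2.$$
The same formula gives $T_{0,0}=1$. We claim that
$$\|T_{a,b}\|_s\le2\alpha_a^2\alpha_{b/2}^2.\tag{10}$$
Let $\mu_i$ be the larger of $(L_a(u_i)/\alpha_a)^{1/a}$ and $(L_{b/2}(u_i)/\alpha_{b/2})^{2/b}$, omitting an entry whose index is zero. Then $N^{-1}\mathbb E\sum_i\pi_i\mu_i^p\le2$. The array $\kappa_{ik}=(u_i^{\mathsf T}X^au_k)^2/\alpha_a^2$ is symmetric and satisfies $\sum_i\pi_i\kappa_{ik}\le\mu_k^{2a}$. Hence
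$$\sum_k\pi_k\Big(\frac{T_{a,b}(u_k)}{\alpha_a^2\alpha_{b/2}^2}\Big)^s\le\sum_{i,k}\pi_i\pi_k\kappa_{ik}\,\mu_k^{2a(s-1)}\mu_i^{bs}\le\sum_{i,k}\pi_i\pi_k\kappa_{ik}\,\mu_k^{p-2a}\le\sum_k\pi_k\mu_k^p.$$
The first inequality is Jensen's. The second uses weighted AM–GM and symmetry, since the two exponents add up to $p-2a$. Taking expectations proves (10).

**Step 3 (integration by parts).** A homogeneous polynomial $P(g)$ of degree $p$ satisfies $p\,\mathbb EP=\mathbb E\Delta P$, where $\Delta$ is the Laplacian in $g$. Let $r$ attain the maximum defining $m$, so that $\alpha_r^2=m^{2r}r^{-3/2}$.

*Case $r=p/2$.* Take $P=\mathrm{Tr}X^p$. Then
$$\mathbb E\,\mathrm{Tr}X^p=\sum_{a+b=p-2}\mathbb E\sum_j\mathrm{Tr}(H_jX^aH_jX^b).$$
In the eigenbasis of $X$, one sees that each trace can only increase when $X$ is replaced by $|X|$. By (8), Hölder and (9),
$$\alpha_{p/2}^2\le\sigma^2\sum_{a+b=p-2}\alpha_{a/2}^2\alpha_{b/2}^2\lesssim\sigma^2m^{p-2}p^{-3/2}.$$
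Thus $m^2\lesssim\sigma^2$.

*Case $r\le p/4$.* Let $\varphi=u^{\mathsf T}X^{2r}u$ and $k=p/(2r)\ge2$, so that $\|\varphi\|_k=\alpha_r^2$. Taking $P=\varphi^k$ and applying Hölder gives
$$p\le k\,\frac{\|\Delta\varphi\|_k}{\alpha_r^2}+k^2\,\frac{\||\nabla\varphi|\|_k^2}{\alpha_r^4}.\tag{11}$$
We use the elementary bound $\sum_{a+c=h}(1+a)^{-3/4}(1+c)^{-3/4}\lesssim(1+h)^{-1/2}$.

Since $\partial_j\varphi=\sum_{a+c=2r-1}(X^au)^{\mathsf T}H_jX^cu$, we have $|\nabla\varphi|\le\sigma_*\sum_{a+c=2r-1}L_aL_c$. By Hölder and (9),
$$\||\nabla\varphi|\|_k\lesssim\sigma_*m^{2r-1}r^{-1/2}=\sigma_*r\alpha_r^2/m.$$
Next, $\Delta\varphi=2\sum_{a+b+c=2r-2}\sum_j(X^au)^{\mathsf T}H_jX^bH_jX^cu$. By Cauchy–Schwarz and (8), the inner sum has absolute value at most $\sigma^2(T_{a,b}T_{c,b})^{1/2}$. By Hölder, (10) and (9),
$$\|\Delta\varphi\|_k\lesssim\sigma^2\sum_{a+b+c=2r-2}\alpha_a\alpha_c\alpha_{b/2}^2\lesssim\sigma^2m^{2r-2}\sum_{b=0}^{2r-2}\frac{(2r-1-b)^{-1/2}}{(1+b)^{3/2}}\lesssim\frac{\sigma^2r\alpha_r^2}{m^2}.$$
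Since $kr=p/2$, inequality (11) becomes $p\lesssim(p\sigma^2+p^2\sigma_*^2)/m^2$, as required.

Choosing $p$ of order $\log(2N)$, we conclude that
$$\mathbb E\|X\|\lesssim\sigma+\sigma_*\sqrt{\log(2N)}.\tag{12}$$

**Step 4 (restriction to a subspace).** Let $h=\mathrm{rank}\,\Pi\ge1$ and $\Gamma=\mathbb E[X\Pi X]$. The hypothesis gives $\mathbb EX^2\preceq\sigma^2I$, so $\mathrm{Tr}\,\Gamma\le\sigma^2h$. Let $\Pi'$ project on the span of the range of $\Pi$ and the eigenvectors of $\Gamma$ with eigenvalue above $\sigma^2/h$. Its rank is at most $h+h^2$. The compression $\Pi'X\Pi'$ satisfies the hypothesis with the vectors $\Pi'f_i$, so (12) gives $\mathbb E\|\Pi'X\Pi\|\lesssim\sigma+\sigma_*\sqrt{\log(2h)}$.

For a unit vector $x$ in the range of $\Pi$, the Gaussian vector $(I-\Pi')Xx$ has expected norm at most $\sigma$ and covariance at most $(\sigma^2/h)I$. Its norm therefore exceeds $\sigma(1+z)$ with probability at most $e^{-hz^2/2}$. A $1/2$-net of size $5^h$ gives $\mathbb E\|(I-\Pi')X\Pi\|\lesssim\sigma$.

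Finally, $\|X\Pi\|$ is a $\sigma_*$-Lipschitz function of $g$, so its $L^p$ norm exceeds its mean by $O(\sigma_*\sqrt p)$. ∎

## E Calibration (Proof of Lemma 2)

Fix a successful reference run and a time $t$. Let $E_1,E_2,E_{\mathcal J}$ and $\widetilde E$ be the matrices $\widetilde M_t^{-1/2}(B-A_t)\widetilde M_t^{-1/2}$ for $B=B^1,B^2,B^{\mathcal J}$ and $B_t$. Thus
$$E_1=\sum_{i:\,p_i<1}(\chi_i-p_i)F_i,\qquad\chi_i=\mathbb 1\{i\in S_1\}.$$
On the event of Lem. 1, $E_{\mathcal J}$ coincides with a matrix $E^\sharp$. By (1), given the samples, $E^\sharp$ has variance proxy $4C_1\ell\theta^2\le\nu$.

Let $Q_j=\Sigma_j(\Sigma_j+\nu)^{-1}$. Then $\sum_{i\in S_j}\eta_i^jF_i=Q_j(E_{\mathcal J}-E_{3-j})$, and so
$$2\widetilde E=(1-Q_2)E_1+Q_2E_{\mathcal J}+(1-Q_1)E_2+Q_1E_{\mathcal J}.\tag{13}$$
The filter $1-Q_j$ suppresses the large eigenvalues of a covariance operator. Bansal, Jiang and Meka [23] use a hard version of this step in matrix discrepancy.

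**Step 1 (nonnegative weights).** Fix $S_2$ satisfying (3), and fix $i\in S_2$ with $p_i<1$. Let $Y=(\Sigma_2+\nu)^{-1}F_i$. Then $\eta_i^2=\langle Y,E_{\mathcal J}\rangle-\langle Y,E_1\rangle$, where the superscript is the sample index, and $\|Y\|_F\le\theta/\nu$.

The variable $\langle Y,E^\sharp\rangle$ has variance proxy $\theta^2/\nu=1/(C_2\ell)$. The variable $\langle Y,E_1\rangle$ is a sum of independent centered terms bounded by $\theta^2/\nu$, with variance at most
$$\langle Y,\overline\Sigma Y\rangle\le2\langle Y,F_i\rangle\le2\theta^2/\nu.$$
So each exceeds $1/2$ in absolute value with probability at most $2e^{-\Omega(C_2\ell)}$. The other sample is symmetric. A union bound over $t,i,j$ gives $|\eta_i^j|\le1$ throughout, at an additional cost of $e^{-2\ell}$ in probability.

Let $\mathcal G$ be the intersection of this event, the sampling event and the event of Lem. 1. Then $\mathbb P(\mathcal G)\ge1-4e^{-2\ell}\ge1-e^{-\ell}$. On $\mathcal G$ the weights are nonnegative, and the memory is $O(qD_t)$ by App. B and Lem. 1.

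In the next two steps, $\Pi$ is a fixed projection of rank at most $e^p$. To check the hypothesis of Lem. 3 we take $Y=(xy^{\mathsf T}+yx^{\mathsf T})/2$, for which $\langle F_i,Y\rangle=(f_i^{\mathsf T}x)(f_i^{\mathsf T}y)$ and $\|Y\|_F\le|x||y|$.

**Step 2 (the balanced term).** Fix both samples in the sampling event. By Prop. 3, the $L^p$ norm of $\|(Q_2E^\sharp)\Pi\|$ is at most $c_0$ times that of $\|X\Pi\|$, where $X$ is Gaussian with covariance operator $\nu Q_2^2$. This operator is at most $\nu$ and also at most $\Sigma_2$. By (3), Lem. 3 applies with $\sigma^2=3\theta$ and $\sigma_*^2=\nu$. The $L^p$ norm is therefore $\lesssim\sqrt\theta+\sqrt{\nu p}$.

**Step 3 (the sampled term).** Fix only $S_2$, satisfying (3) at time $t$. By Gaussian symmetrization, the $L^p$ norm of $\|((1-Q_2)E_1)\Pi\|$ is at most $\sqrt{2\pi}$ times that of $\|X\Pi\|$, where now
$$X=(1-Q_2)\sum_{i:\,p_i<1}g_i\chi_iF_i.$$
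Let $\Lambda$ be the larger of the norms of $(\overline\Sigma+\nu)^{-1/2}\Sigma_1(\overline\Sigma+\nu)^{-1/2}$ and $\sum_{i:\,p_i<1}\chi_iF_i$. Both are sums of independent positive semidefinite terms of norm at most $1/\ell$. Their means have norm at most $2$, and their dimension is at most $e^{2\ell}$. Prop. 4(3) gives $\mathbb P(\Lambda>6+z)\le2e^{-\ell z}$, so $\Lambda$ has bounded $L^p$ norm for $p\le2\ell$.

Given $\chi$, the matrix $X$ is Gaussian and $\Sigma_1\preceq2\Lambda(\Sigma_2+\nu)$. Since $1-Q_2=\nu(\Sigma_2+\nu)^{-1}$ and $Q_2(\Sigma_2+\nu)Q_2\preceq\Sigma_2$, we get
$$\mathrm{Var}\langle Y,X\rangle\le2\Lambda\nu^2\langle Y,(\Sigma_2+\nu)^{-1}Y\rangle\le2\Lambda\nu\|Y\|_F^2,$$
$$\mathrm{Var}\langle Y,X\rangle\le2\langle Y,\Sigma_1Y\rangle+2\langle Q_2Y,\Sigma_1Q_2Y\rangle\le\langle Y,(2\Sigma_1+4\Lambda\Sigma_2)Y\rangle.$$
So Lem. 3 applies to rescaled copies of the $f_i$ from both samples, with $\sigma^2=14\Lambda\theta$ and $\sigma_*^2=2\Lambda\nu$. Averaging over $\chi$ again gives $\lesssim\sqrt\theta+\sqrt{\nu p}$.

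**Step 4 (conclusion).** The other two terms of (13) are symmetric. By Minkowski's inequality, $\mathbb 1_{\mathcal G}\|\widetilde E\Pi\|$ has $L^p$ norm $\lesssim\sqrt\theta+\sqrt{\nu p}$.

Finally, $\widehat E_t=L^{\mathsf T}\widetilde EL$ with $L=\widetilde M_t^{1/2}M_t^{-1/2}$ and $\|L\|^2\le3/2$. Hence $\|\widehat E_t\Pi\|\le\frac32\|\widetilde E\Pi'\|$, where $\Pi'$ projects on the range of $L\Pi$. This projection is fixed given the reference and has the same rank as $\Pi$. Markov's inequality for the $p$-th moment completes the proof. ∎

## F Proof of Theorem 1

Let $A^{(b)}$ be the covariance of the data of phase $b$, and $M^{(b)}=A^{(b)}+I$. Let $E^{(b)}$ be the final error of that phase, and $\widehat E^{(b)}=(M^{(b)})^{-1/2}E^{(b)}(M^{(b)})^{-1/2}$. Let $\mathcal H_b$ be the span of the first $n_b$ features, and $\mathcal H_{-1}=\{0\}$. We apply Lem. 2 to phase $b$ inside $\mathcal H_b$. Decomposing along subspaces of doubly exponential dimension, as we do below, is a device also used in [24].

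**Step 1 (the good event).** Put $\varepsilon'=3C_3\varepsilon/\sqrt{C_4}$ and $\zeta_j=\sqrt{(1+j)2^{-j}}$. Since $\ell_b\ge2^b/\varepsilon$,
$$q_b^{-1/2}\le\frac{\varepsilon\,2^{-b/2}}{\sqrt{C_4}},\qquad\frac{\sqrt{\ell_bp}}{q_b}\le\frac\varepsilon{C_4}\sqrt{\frac p{\ell_b}}.$$
We use Lem. 2 in two ways.

- Take $\Pi=I$ and $p=2\ell_b$, at each time of phase $b$. Except with probability $2e^{-\ell_b}$, the event $\mathcal G$ holds and the phase is always $\varepsilon'$-accurate for its own data.
- For $a\le b$, let $\Pi_{a,b}$ project on $(M^{(b)})^{-1/2}\mathcal H_a$, and take $p=(1+b-a)\ell_a\le\ell_b$. At a further cost of $e^{-p}$ in probability,
$$\|\widehat E^{(b)}\Pi_{a,b}\|\le\varepsilon'\zeta_{b-a}.\tag{14}$$

Summing over all $a\le b$, the failure probability is at most $4\sum_be^{-\ell_b}\le8e^{-\ell_0}\le\delta$.

**Step 2 (accuracy).** Fix $t$ and a vector $x$. The indices $a,a',b$ range over the phases that precede the current one. Let $x_a$ be the projection of $x$ on $\mathcal H_a\cap\mathcal H_{a-1}^\perp$, and let $h_a=|x_a|+(x^{\mathsf T}A^{(a)}x)^{1/2}$. Then $\sum_ah_a^2\le2x^{\mathsf T}M_tx$.

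We have $x^{\mathsf T}E^{(b)}x=y^{\mathsf T}\widehat E^{(b)}y$, where
$$y=(M^{(b)})^{1/2}\sum_{a\le b}x_a=\sum_{a\le b}(M^{(b)})^{-1/2}x_a+(M^{(b)})^{-1/2}A^{(b)}x.$$
Attach the last term to the index $a=b$. This writes $y=\sum_{a\le b}y_a$, with $y_a$ in the range of $\Pi_{a,b}$ and $|y_a|\le h_a$. By (14) and Cauchy–Schwarz,
$$\sum_b|x^{\mathsf T}E^{(b)}x|\le2\varepsilon'\sum_{a\le a'\le b}\zeta_{b-a}h_ah_{a'}\le2\varepsilon'\Big(\sum_{j\ge0}(1+j)\zeta_j\Big)\sum_ah_a^2\lesssim\varepsilon'x^{\mathsf T}M_tx.$$
The current phase adds at most $\varepsilon'x^{\mathsf T}M_tx$. For large $C_4$, the total is at most $\varepsilon\,x^{\mathsf T}M_tx$.

**Step 3 (space).** Let $t$ lie in phase $b$. The data that any one phase has seen by time $t$ has effective dimension at most $d_t$. So the memory is $O(D_t\sum_{a\le b}q_a)=O(D_tq_b)$. Since $\ell_b\le\max\{\ell_0,2\log t\}$, this is the stated bound $m_t$.

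**Step 4 (time).** Outside BALANCE, an arrival needs a constant number of products and inversions of matrices of order $O(m_t)$.

Consider a round with $m=|\mathcal J|\ge\ell$. We maintain the matrix $(\phi_i^{\mathsf T}(Z+\lambda I)^{-1}\phi_k)_{i,k}$. Halving a coefficient is a rank-one update of cost $O(m^2)$, and by (4) it happens $O(m(\ell+\log(2+\|A_t\|)))$ times. Halving $\lambda$ costs $O(m^3)$ and happens $O(\ell)$ times. The walk costs $O(m^4)$. The round removes at least $m/16$ points, and each point is removed at most once. Charging the cost to these points gives the claimed time, since $\|A_t\|=\|K_t\|/\gamma$. ∎

## G Proofs of Theorem 2 and Theorem 3

All instances use the linear kernel with $\gamma=1$. A *private* direction is a unit vector orthogonal to all other points.

### G.1 The term $1/\varepsilon^2$ in Theorem 2

Let $\phi_i=(e_0+e_i)/\sqrt n$. Then $d_n\le2$ and $\|M_n\|\le3$. For an accurate dictionary, the vector
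$$(B-A_n)e_0=\frac1n\sum_i(w_i-1)(e_0+e_i)$$
has norm at most $3\varepsilon\le1/2$. Hence $\sum_iw_i\ge n/2$ and $\sum_i(w_i-1)^2\le9\varepsilon^2n^2$. If the support has size $k\le n/4$, Cauchy–Schwarz on the support gives $\sum_i(w_i-1)^2\ge n^2/(16k)$. So $3\bar q\ge\min\{n/4,\ 1/(144\varepsilon^2)\}=1/(144\varepsilon^2)$.

### G.2 The term $(\log n)/\varepsilon$ in Theorem 2

Let $J=\lfloor\frac14\log_2n\rfloor$ and $H=\lfloor n/2^{J+1}\rfloor$. For large $n$ we have $H\ge n^{3/4}/4\ge100\cdot4^J$. If $\bar q>H/32$ we are done, because $1/\varepsilon\le\sqrt n$. So assume $\bar q\le H/32$, and suppose for a contradiction that $\bar q<J/(1024\varepsilon)$. Put $\mu=1/(128\bar q)$, so that $\mu J/4>2\varepsilon$.

**The instance.** The stream consists of epochs $j=1,\dots,J$, followed by zero vectors. Epoch $j$ has $N_j=H2^j$ positions, of which $2^j$ belong to each of $H$ groups. The groups are generated independently.

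Group $h$ is *off* with probability $1/2$. Otherwise, independently in each epoch and with probability $1/2$, one uniformly chosen position of the group is *marked*. Marked positions of group $h$ carry $\sqrt\mu\,e_h$. Unmarked positions carry $\sqrt\mu$ times a private direction.

Suppose that some group has at least $J/4$ marks, and none of them is in the output. Then $e_h^{\mathsf T}Be_h=0$ while $e_h^{\mathsf T}A_ne_h>2\varepsilon$, so the output is not $\varepsilon$-accurate. We show that this happens with probability above $1/4$.

**Step 1 (many points are discarded).** If the stream were replaced by zeros after epoch $j$, its effective dimension would be at most $2\mu N_j$. The algorithm behaves identically on both streams up to that moment. So with probability at least $3/4$, it ends epoch $j$ holding at most $\bar q(1+2\mu N_j)\le N_j/32$ points. Call such an epoch *lean*. By Markov's inequality, with probability at least $1/2$ there are at least $J/2$ lean epochs.

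Call a lean epoch *open* for group $h$ if at least half of the group's points from that epoch have been discarded by its end. Each lean epoch is open for all but at most $H/16$ groups. Hence all but at most $H/8$ groups have at least half of the lean epochs open.

Call a group *quiet* if no two of its marked points are ever held together. A group that is off is quiet, and with probability at least $0.99$ at least $H/3$ groups are off. Altogether, with probability at least $0.49$, there are at least $H/5$ quiet groups with at least $J/4$ open epochs each.

**Step 2 (the posterior).** The *transcript* consists of the algorithm's random bits, the successive sets of held positions, and their Gram matrices. It determines which groups are quiet and which epochs are open. An instance produces a given transcript exactly when it has the recorded Gram matrices on the recorded sets. Different groups are orthogonal, so this is a separate condition on each group. Thus the groups remain independent given the transcript, and each has its prior law restricted to its consistent markings.

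Take a quiet group with at least $J/4$ open epochs. Consider the markings that mark, in each open epoch, a position discarded by the end of that epoch, and mark nothing else. All of them are consistent, because no two of their marks are held together. Their prior probability, and hence their posterior probability, is at least $\frac124^{-J}$.

So the algorithm fails with probability at least
$$0.49\Big(1-\big(1-\tfrac124^{-J}\big)^{H/5}\Big)\ge0.49\,(1-e^{-10})>\tfrac14.$$
This contradiction, together with G.1, proves Thm. 2. ∎

### G.3 Proof of Theorem 3

We may assume $\bar q\ge1$, since the bound we obtain exceeds $1$ for large $n$. Let $N$ be the power of two in $[4\bar q,8\bar q)$. If $N>n^{1/4}$ we are done. Otherwise, call a node with $N$ leaves below it a *site*, and split the sites into $H=n/N^2\ge\sqrt n$ groups of $N$ sites.

**The instance.** Independently at each site, with probability $1/2$, mark one uniformly chosen leaf. A marked leaf in group $h$ carries $e_h/\sqrt N$. Every other leaf carries $1/\sqrt N$ times a private direction.

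Every site has Gram matrix $I/N$. So its effective dimension is at most one, and its behavior does not depend on the marks. Fix the random bits. If some site forwards more than $N/2\ge2\bar q$ points, the algorithm fails. Otherwise, enlarge each forwarded set to exactly $N/2$ leaves, and reveal which of these leaves are marked. The revealed data determines the output and every $e_h^{\mathsf T}Be_h$.

**The hidden marks.** Let $N'$ be the number of sites of group $h$ with no revealed mark. By Markov's inequality, $N'\ge N/2$ with probability at least $1/2$, independently across groups. Given the revealed data, the numbers of hidden marks in the groups are independent, with laws $\mathrm{Bin}(N',1/3)$.

Accuracy in direction $e_h$ confines this number to an interval of length $4\varepsilon N$ that is determined by the revealed data. Suppose $N'\ge N/2$. The integers $\lceil N'/3+3\varepsilon N\rceil$ and $\lfloor N'/3-3\varepsilon N\rfloor$ lie in $[0,N']$, and at least one of them is outside the interval. We use the standard bounds
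$$\mathbb P(\mathrm{Bin}(N',1/3)=k)\ge\frac{e^{-N'\,\mathrm{KL}(k/N'\,\|\,1/3)}}{N'+1},\qquad\mathrm{KL}(z\,\|\,1/3)\le\tfrac92(z-1/3)^2.$$
They show that this integer occurs with probability at least $\rho=e^{-162\varepsilon^2N-18}/(N+1)$.

The success probability is therefore at most $(1-\rho/2)^H$, for every choice of the random bits. Since it must be at least $1-\delta$ on average, we get $H\rho\le4\delta$. Hence
$$162\,\varepsilon^2N+18\ge\log\frac{n^{1/4}}{8\delta}.$$
For large $n$, this gives $\bar q>N/8\ge c\,\varepsilon^{-2}\log(n/\delta)$. ∎
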